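# Decentralized Channel Allocation with Arbitrary Contexts: Logarithmic Regret and the Price of Coordination in Contextual Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad-hoc links that share licensed spectrum must find a channel assignment suited to the current radio context, although each link sees only its own throughput and collisions. Wang, Leshem, Niyato and Han modeled this task as a contextual multi-player bandit game and proved regret $O(M\log^{1+\delta}T)$ for finitely many contexts. We obtain regret $O(\log T)$ for an arbitrary context space and any finite policy space, without knowledge of the gap or the horizon. The same algorithm has worst-case regret $\tilde O(T^{2/3})$, and a second algorithm achieves $\tilde O(T^{3/5})$ for two links. We also prove that $2^J$ links can be forced to incur regret $\tilde\Omega(T^{(2J+1)/(3J+2)})$. Thus $3/5$ is the minimax exponent for two links, and $2/3$ is the best exponent valid for all network sizes. A central allocator achieves $1/2$.

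## I. Introduction

An Internet-of-Things (IoT) network operating beneath a cellular system faces interference that changes with the activity of the licensed users. The best assignment of channels to links therefore depends on a context, such as the sensed power levels. Without an access point, the links must learn this dependence from local feedback.

Wang et al. [1] formulated the problem as a contextual multi-player multi-armed bandit (MP-MAB) with $M$ links, $L$ channels and $X$ contexts. Their main theorem bounds the regret by $O(M\log^{1+\delta}T)$. The exploration length is tuned to the reward gap, and the hidden constants contain $L^X$ and the mixing times of auxiliary Markov chains. Each context is learned separately, which is impossible when measurements are so detailed that contexts rarely repeat.

In this paper we let the context space be arbitrary and compete with a finite space of allocation policies. We remove the excess exponent $\delta$, the tuning and the dependence on $X$. We then ask how much decentralization costs in the worst case, and find that it changes the exponent of $T$.

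Section II reviews earlier work, and Section III states the model. Sections IV and V present the algorithm and the main theorem. Section VI sharpens the worst-case bound for two links, Section VII proves the lower bound, and Section VIII concludes.

## II. Related Work

### A. MP-MAB for Channel Allocation

For player-dependent rewards, Bistritz and Leshem [2] obtained polylogarithmic regret through perturbed Markov dynamics. Boursier and Perchet [3] showed that deliberate collisions can carry bits. This led to logarithmic regret [4] and to the bound $\tilde O(M^2L\log T/\Delta)$ of BEACON [5]; see the survey [6].

One copy of BEACON per context already removes $\delta$ from the theorem of [1]. Its bound is a sum over contexts, however, and gives nothing when there are infinitely many. Recent work recovers the centralized exponent of $T$ for Lipschitz rewards [7] and for adversarial rewards [8].

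### B. Policy Learning and Communication Constraints

Centralized learning against a policy space is treated in [9]–[11]. Our exploration follows the policy-elimination principle of [10] and uses the implicit-exploration estimator of [12].

Communication costs have been studied for agnostic classification [13] and for sparse estimation [14], [15]. The two-player case of our lower bound is close to those estimation bounds and to the $\ell_\infty$ bound of Bar-Yossef et al. [16], whose Hellinger inequalities we use. Other tools are credited where they appear.

### C. Contribution

- Theorem 1 gives logarithmic regret on any context space. With a unique optimal policy, the coefficient of $\log T$ is $O(M^2L/\Delta)$, the order that [5] obtains for a single context.
- Theorem 2 gives worst-case regret $\tilde O(T^{3/5})$ for two links. Its protocol either estimates all policy values cheaply or finds a rule that is at least as good as every policy.
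- Theorem 3 matches the exponent $3/5$ and shows that the exponent tends to $2/3$ as the network grows. It applies to all algorithms, including those that play outside the policy space.

We do not determine the exact exponent for a fixed $M\ge3$.

## III. Problem Formulation

### A. Network Model

There are $M$ synchronized links (players) and $L$ channels (arms), with $2\le M\le L$. Write $[n]=\{1,\dots,n\}$.

**Definition 1 (Contextual MP-MAB).** The pairs $(x^t,\mathbf r^t)\in\mathcal X\times[0,1]^{M\times L}$ are i.i.d. from an unknown distribution $D$, where $\mathcal X$ is any measurable space. In slot $t$, all players see $x^t$, and player $m$ chooses an arm $a_m^t$. It receives $v_m^t=r^t_{m,a^t_m}$ if it is alone on that arm, and $v_m^t=0$ otherwise. It observes only $v_m^t$ and whether it collided.

The algorithm of [1] reads a zero reward as a collision. This is the same feedback when rewards are positive.

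### B. Policy Spaces and Regret

A policy is a measurable map $\pi=(\pi_1,\dots,\pi_M):\mathcal X\to[L]^M$. We take policies to be collision-free, since moving colliding players to free arms never lowers the reward.

The players know $M$, $L$, their own indices and a finite policy space $\Pi$. They know neither $D$ nor $T$, and they share no randomness. Indices are unnecessary if $\Pi$ is invariant under relabeling the players, as it is in [1].

**Definition 2 (Regret).** Let $V(\pi)=E\sum_m r_{m,\pi_m(x)}$ and $V^*=\max_{\pi\in\Pi}V(\pi)$. The regret is
$$R_T=TV^*-E\sum_{t\le T}\sum_m v_m^t .$$

We use three parameters of the instance:

- $\Delta$ is the least positive gap $V^*-V(\pi)$, with $\Delta=M$ if there is none.
- $N=\max\{2,\max_m|\{\pi_m:\pi\in\Pi\}|\}$ counts the individual policies of a player.
- $d^*$ is $0$ if the optimal policy is unique. Otherwise it is the dimension of the linear span of the optimal policies, where $\pi$ is identified with the function $(x,m,l)\mapsto\mathbf 1\{\pi_m(x)=l\}$.

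Until Section VII, $C$ and all constants in $O(\cdot)$ are absolute.

## IV. Epoch-Based Policy Learning Algorithm

The players restart in successive blocks of lengths $\bar T=2^{2^j}$, $j\ge1$. Within a block, set $\ell=10\ln(LN\bar T)$. Each player privately rounds its rewards to Bernoulli variables with the same means, so we may assume that rewards are binary.

**Lemma 1.** A bit can be broadcast in $\lceil\log_2M\rceil$ slots. Moreover, consider an algorithm that reads contexts only through the values $\pi_m(x)$. At a cost of $O(L\ell)$ slots and $O(1)$ further regret per block, it can be given a common random tape and, if $\Pi$ is invariant under relabeling, player indices.

*Proof.* Let arm $m$ be the home of player $m$. As in [3], an informed player visits the home of a designated uninformed player to send 1, and stays home to send 0. The informed set doubles in every slot.

For the tape we use Newman's argument [17]. A block has at most $(L^{MN}2^{ML})^{\bar T}$ distinguishable sequences of contexts and reward tables. By Hoeffding's inequality and a union bound, some list of $(LN\bar T)^{O(1)}$ tapes reproduces the expected cumulative reward to within 1, for every such sequence and every time. Player 1 broadcasts a uniformly random index into this list, using $O(\ell)$ bits.

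To create indices, first run Musical Chairs [18]: each player tries uniform arms and keeps the first one on which it does not collide. A trial succeeds with probability at least $1/(eL)$. Hence $\lceil eL\ell\rceil$ slots suffice except with probability $Me^{-\ell}$.

Then, for $t\in[L]$, the owner of arm $l$ plays $\min(l,l')$, where $l'\in[L]$ and $l+l'\equiv t\pmod L$. It collides exactly when another player owns $l'$. Everyone thus learns the occupied arms and takes its rank among them as its index. ∎

We next define exploration of a set $\Pi'\subseteq\Pi$ for $n$ slots at accuracy $\epsilon$. Put $\gamma=\epsilon/(24ML)$ and let $w_1$ be uniform on $\Pi'$. In slot $t$, the players draw a common policy from $w_t$ and play it. They then compute
$$p_m^t(\pi)=w_t\{\pi':\pi'_m(x^t)=\pi_m(x^t)\},\qquad G_t(\pi)=\sum_m\frac1{p_m^t(\pi)+\gamma},$$
$$w_{t+1}(\pi)\propto w_t(\pi)\bigl(1+\gamma G_t(\pi)/M\bigr).\tag{1}$$
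The weights depend only on past contexts, so updating them needs no messages.

Equip $\mathbb R^n$ with $\langle u,u'\rangle=\frac1n\sum_tu_tu'_t$, and define
$$\psi_{m,\pi}=\left(\frac{\mathbf 1\{a_m^t=\pi_m(x^t)\}}{p_m^t(\pi)+\gamma}\right)_{t\le n},\qquad \hat V(\pi)=\sum_m\langle v_m,\psi_{m,\pi}\rangle .\tag{2}$$
All players know the vectors $\psi_{m,\pi}$. Only player $m$ knows $v_m=(v_m^t)_{t\le n}$.

**Algorithm 1 (one block).** Start with $\Pi_1=\Pi$ and $\tilde V_0\equiv M/2$. In epoch $k=1,2,\dots$, put $\epsilon_k=M2^{-k}$. Let $B_k$ be the message length of Lemma 3 below, and put $\Gamma_k=M^2\lceil\log_2M\rceil B_k$.

1. *Exploitation.* If $|\Pi_k|=1$, play that policy for the rest of the block.
2. *Exploration.* Explore $\Pi_k$ at accuracy $\epsilon_k$ for $n_k=\lceil1000M^2L\ell/\epsilon_k^2+\Gamma_k/\epsilon_k\rceil$ slots.
3. *Signaling.* Each player broadcasts $B_k$ bits, from which all decode the same estimates $\tilde V_k$.
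4. *Elimination.* Set $\Pi_{k+1}=\{\pi\in\Pi_k:\tilde V_k(\pi)\ge\max_{\Pi_k}\tilde V_k-2\epsilon_k\}$.

The signaling phase incurs regret at most $\Gamma_k$.

## V. Analysis of the Regret for Algorithm 1

**Theorem 1 (Main Theorem).** Let $A=M^4L\ln M\ln(LN)$. For every context space, finite policy space, distribution $D$ and $T\ge16$, Algorithm 1 satisfies both
$$R_T\le C\left[\frac{M^2L}{\Delta}+M^2d^*\ln^2(M+d^*)\right]\ln T+C\,\frac{A}{\Delta^2}\ln\ln T\tag{3}$$
and
$$R_T\le CM\sqrt{LT\ln(LNT)}+CA^{1/3}T^{2/3}.\tag{4}$$

In the setting of [1], $\ln N=X\ln L$ and $d^*\le MLX$. Thus (3) gives the theorem of [1] with $\delta=0$, with no tuning, and with constants polynomial in $M$, $L$, $X$ and $1/\Delta$.

We bound the errors of the exploration and signaling phases in Sections V-A and V-B, and combine them in Section V-C.

### A. Error Probability of the Exploration Phase

The next lemma also allows $M=1$, which we need in Section VI.

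**Lemma 2.** Let $\epsilon\le M\le L$, $\ell\ge\ln N$ and $n\ge1000M^2L\ell/\epsilon^2$. Fix any contexts and any reward tables with entries in $[0,1]$. With probability at least $1-3MNe^{-\ell}$, every $\pi\in\Pi'$ satisfies
$$\Bigl|\hat V(\pi)-\frac1n\sum_{t,m}r^t_{m,\pi_m(x^t)}\Bigr|\le\frac\epsilon4,\qquad\sum_m\|\psi_{m,\pi}\|^2\le7ML.\tag{5}$$

*Proof.* Since $\sum_\pi w_t(\pi)G_t(\pi)\le ML$, each normalizing factor in (1) is at most $1+\gamma L$. Hence
$$\prod_t\bigl(1+\gamma G_t(\pi)/M\bigr)\le|\Pi'|e^{\gamma Ln}.$$
Let $W_m=\frac1n\sum_t1/(p_m^t(\pi)+\gamma)$. Using $\ln(1+u)\ge u/2$ on $[0,1]$ and $\ln|\Pi'|\le M\ell$, we get
$$\sum_mW_m\le2ML+\frac{2M^2\ell}{\gamma n}\le3ML.$$

The entries of $\psi_{m,\pi}$ are independent, lie in $[0,1/\gamma]$, and have average second moment at most $W_m$. By the Bernstein and Chernoff inequalities, except with probability $3e^{-\ell}$,
$$|\langle v_m,\psi_{m,\pi}\rangle-E\langle v_m,\psi_{m,\pi}\rangle|\le\sqrt{\frac{2W_m\ell}n}+\frac\ell{\gamma n},\qquad\|\psi_{m,\pi}\|^2\le2W_m+\frac{\ell}{\gamma^2n}.$$
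These events depend only on $(m,\pi_m)$, so we take a union over at most $MN$ pairs.

Summing over $m$ gives the norm bound. By Cauchy–Schwarz, it also gives a total deviation of at most $\epsilon(\sqrt{0.006}+0.024)\le\epsilon/8$. The bias of $\hat V(\pi)$ is at most $\gamma\sum_mW_m\le\epsilon/8$. ∎

Now apply Hoeffding's inequality to the i.i.d. rewards of each pair $(m,\pi_m)$. Except with probability $5MNe^{-\ell}$, we have (5) and
$$|\hat V(\pi)-V(\pi)|\le\epsilon/2\quad\text{for all }\pi\in\Pi'.\tag{6}$$

### B. Error of the Signaling Phase

**Lemma 3.** Let $d$ be the dimension of the span of $\Pi_k$, and let $\epsilon=\epsilon_k$. There is a code of fixed length
$$B_k=O\bigl(\min\{M^2L\ln N/\epsilon^2,\ d\ln(Md)\}\bigr)$$
with the following property. If (5), (6) and $|\tilde V_{k-1}-V|\le2\epsilon$ hold on $\Pi_k$, then $|\tilde V_k-V|\le\epsilon$ on $\Pi_k$.

*Proof.* We give two codes that reproduce $\hat V$ to within $\epsilon/2$. The players use the shorter one.

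*First code.* This is matching pursuit [19]. Put $\beta=\epsilon/(6M\sqrt L)$. Player $m$ starts from $q_m=0$. While some $\psi=\psi_{m,\pi}$ has $|\langle v_m-q_m,\psi\rangle|>\beta\|\psi\|$, it adds $\beta\psi/\|\psi\|$ to $q_m$, with the sign of that inner product.

Each step lowers $\|v_m-q_m\|^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ steps. The player broadcasts each of them in $O(\ln N)$ bits. By (5), the estimate $\tilde V_k(\pi)=\sum_m\langle q_m,\psi_{m,\pi}\rangle$ differs from $\hat V(\pi)$ by at most $\beta\sqrt{7M^2L}\le\epsilon/2$.

*Second code.* As in the differential messages of [5], we exploit the previous estimate. Choose a basis of maximum volume from $\Pi_k$. By Cramer's rule, every member of $\Pi_k$ has coefficients in $[-1,1]$ in this basis [20].

For each basis policy, each player rounds its term in (2) to the nearest multiple of $\epsilon/(Md)$ and sends the resulting integer modulo $7Md$. The sum of these integers is within $3Md$ of the known number $Md\,\tilde V_{k-1}(\pi)/\epsilon$, so the residues determine it. This gives $\hat V$ on the basis to within $\epsilon/(2d)$.

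The map $\hat V$ is linear in $\pi$, because the denominator in (2) does not depend on $\pi$ when the numerator is nonzero. Linear extension therefore has error at most $\epsilon/2$. ∎

### C. Regret Bound of Algorithm 1

*Proof of Theorem 1.* Fix a block. The event that (5) or (6) fails in some epoch contributes regret at most $M\bar T\cdot5MN\bar Te^{-\ell}\le1$.

Outside that event, induction with Lemma 3 gives $|\tilde V_k-V|\le\epsilon_k$ on $\Pi_k$. Hence all optimal policies survive, and every policy in $\Pi_k$ has gap at most $8\epsilon_k$. Exploration draws its policy independently of the current context and rewards. So epoch $k$ costs at most
$$8\epsilon_kn_k+\Gamma_k=O\bigl(M^2L\ell/\epsilon_k+A/\epsilon_k^2\bigr).\tag{7}$$

The epochs with $8\epsilon_k\ge\Delta$ cost $O(M^2L\ell/\Delta+A/\Delta^2)$ in total. This also covers the $O(ML\ell)$ cost of Lemma 1.

In later epochs, $\Pi_k$ is the set of optimal policies. Exploration is then free, and signaling costs $O(M^2d^*\ln^2(M+d^*))$ in each of $O(\ln\bar T)$ epochs. By time $T$ there are $O(\ln\ln T)$ blocks, and their values of $\ln\bar T$ sum to $O(\ln T)$. This proves (3).

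For (4), suppose that $T'$ slots of the block are played. Signaling starts only after $\Gamma_k/\epsilon_k$ slots of epoch $k$. Even an unfinished epoch therefore costs at most $9\epsilon_k$ times its length. For any $\epsilon>0$, use this bound when $\epsilon_k<\epsilon$ and use (7) otherwise. The total is
$$O\bigl(\epsilon T'+M^2L\ell/\epsilon+A/\epsilon^2\bigr).$$
Take $\epsilon=\max\{M\sqrt{L\ell/T'},(A/T')^{1/3}\}$. Lemma 1 adds $O(M\min\{L\ell,T'\})=O(M\sqrt{L\ell T'})$. The block lengths grow at least geometrically and satisfy $\bar T\le T^2$, so summing over blocks gives (4). ∎

**Remark 1 (Centralized benchmark).** A central allocator can take $\Gamma_k=0$. The same proof then gives only the first term of (4).

**Remark 2 (Computational complexity).** Algorithm 1 keeps one weight per policy, and Lemma 1 only shows that a suitable list of tapes exists. Unlike the scheme of [1], it is not designed for light computation.

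## VI. Adaptation to Two Links

The term $A/\epsilon_k^2$ in (7) is the cost of describing each player's estimates separately. Two players can do better, because only the sum of their estimates matters.

**Theorem 2.** For $M=2$, Algorithm 2 below satisfies
$$R_T\le CL^{4/5}T^{3/5}\ln^{6/5}(LNT)$$
for all $T\ge16$. If the optimal policy is unique, it also satisfies $R_T\le CL^2\Delta^{-3/2}\ln^4(LNT)$.

### A. Estimating Correlations or Finding a Fit

**Lemma 4.** Let $\chi_1,\dots,\chi_K$ be public vectors of norm at most 1 in an $n$-dimensional Euclidean space. Player $m\in\{1,2\}$ holds $f_m$ with $\|f_m\|\le1/3$, and $h=f_1+f_2$. Suppose that
$$0<\beta\le1,\qquad\beta^2\le\theta\le n,\qquad\ell\ge\max\{1,\ln(2nK/\beta)\},\qquad\max_i|\langle h,\chi_i\rangle|\le\sqrt\theta.$$
There is a protocol with a common tape that uses $B=O(\ell^3\sqrt\theta/\beta^2)$ bits. Except with probability $e^{-\ell}$, it outputs one of the following:

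- (a) estimates of all $\langle h,\chi_i\rangle$ to within $\beta$;
- (b) a list $(i_j,c_j)_j$ such that $q=\sum_jc_j\chi_{i_j}$ satisfies $\|h-q\|^2\le\|h\|^2-\theta$.

The list in (b) belongs to a family of at most $e^B$ lists that does not depend on the vectors.

*Proof.* **Smoothing.** Put $\tau=\beta/(64\ell)$. For $\|u\|\le1$, let $z(u)$ minimize
$$\frac12\|z-u\|^2+\frac\tau K\sum_i\cosh\frac{\langle z,\chi_i\rangle}\tau .$$
Comparison with $z=0$ shows that the minimum is at most 1. Thus $z=z(u)$ satisfies
$$\|u-z\|\le\sqrt2,\qquad\frac1K\sum_i\cosh\frac{\langle z,\chi_i\rangle}\tau\le\frac1\tau,\qquad|\langle z,\chi_i\rangle|\le\tau\ln\frac{2K}\tau\le\frac\beta8.\tag{8}$$

Let $q$ be public with $\|h-q\|\le\|h\|$, so that $\|f_1-q\|\le1$. Define
$$z_1=z(f_1-q),\qquad z_2=z(f_2),\qquad\varphi=(f_1-q-z_1)+(f_2-z_2),\qquad\rho_i=\langle h-q,\chi_i\rangle,$$
and put $\alpha_{mi}=\langle z_m,\chi_i\rangle/\tau$. Let a uniformly chosen player $m$ draw an index $I$, with the probability of $i$ proportional to $\cosh\alpha_{mi}$. We claim that
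$$E\rho_I^2\ge4\tau^2\|\varphi\|^2.\tag{9}$$

To see this, put $\sigma_i=\alpha_{1i}+\alpha_{2i}$. The first-order conditions give
$$\varphi=\frac1K\sum_i(\sinh\alpha_{1i}+\sinh\alpha_{2i})\chi_i=\frac1K\sum_i\kappa_i\sigma_i\chi_i,$$
where $\kappa_i$ is the average of $\cosh$ between $-\alpha_{2i}$ and $\alpha_{1i}$. By convexity, $\kappa_i\le\frac12(\cosh\alpha_{1i}+\cosh\alpha_{2i})$. Since $\langle\varphi,\chi_i\rangle=\rho_i-\tau\sigma_i$, (8) yields
$$\|\varphi\|^2=\frac1K\sum_i\kappa_i\sigma_i(\rho_i-\tau\sigma_i)\le\frac1{4\tau K}\sum_i\kappa_i\rho_i^2\le\frac{E\rho_I^2}{4\tau^2}.$$

**One run.** Let $Q=\lceil14\sqrt\theta/(\tau\beta)\rceil$ and $\xi=\beta/\sqrt Q$. Starting from $q=0$, repeat the following $Q$ times.

1. If the squares of the coefficients added so far sum to at least $\theta$, stop and output $q$. Otherwise, if some $|\langle q,\chi_i\rangle|\ge2\sqrt\theta$, stop and output $q-\operatorname{sgn}(\langle q,\chi_i\rangle)\sqrt\theta\,\chi_i$.
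2. Draw a common vector $s$ of independent signs in an orthonormal basis, as in [21]. Exchange the two shares of $\langle s,\varphi\rangle$, with total rounding error at most $\beta/(4\sqrt n)$. For every $i$, record $\langle q,\chi_i\rangle+\langle s,\varphi\rangle\langle s,\chi_i\rangle$, using the rounded value.
3. Draw and announce $I$, and exchange the shares of $\rho_I$ with total error at most $\xi/4$. Choose $c\in(\xi/2)\mathbb Z$ between $0$ and $\rho_I$ with $|c-\rho_I|\le\xi$. Add $c\chi_I$ to $q$.

Step 3 lowers $\|h-q\|^2$ by at least $2c\rho_I-c^2\ge c^2$. In the second case of step 1, $|\rho_i|\ge\sqrt\theta$ and $\rho_i$ has the sign opposite to $\langle q,\chi_i\rangle$. The same calculation then gives a decrease of at least $\theta$. Hence every output of step 1 satisfies (b).

**Accuracy.** Whenever step 3 is reached, $|c|\le|\rho_I|\le3\sqrt\theta$. Summing over the executed iterations therefore gives
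$$\sum c^2\le10\theta,\qquad\sum\rho_I^2\le20\theta+2Q\xi^2\le22\theta.$$
By (9), $E\sum\|\varphi\|^2\le6\theta/\tau^2$.

Fix $i$. The terms $\langle s,\varphi\rangle\langle s,\chi_i\rangle-\langle\varphi,\chi_i\rangle$ are martingale differences with conditional variance at most $2\|\varphi\|^2$. By Chebyshev's inequality, their stopped sum exceeds $Q\beta/2$ in absolute value with probability at most $48\theta/(Q\tau\beta)^2\le1/4$.

By (8), $\langle q+\varphi,\chi_i\rangle$ is within $\beta/4$ of $\langle h,\chi_i\rangle$. Rounding contributes at most another $\beta/4$. So the probability that the run finishes with an average record in error by more than $\beta$ is at most $1/4$.

**Repetition.** Perform $\lceil16\ell\rceil$ independent runs. If one of them stops in step 1, return its output. Otherwise return, for each $i$, the median of the average records. By Hoeffding's inequality, the failure probability is at most $Ke^{-2\ell}\le e^{-\ell}$.

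Each iteration uses $O(\ell)$ bits, for a total of $O(\ell^2Q)$. An output list is described by $O(\ell Q)$ bits. ∎

### B. Regret Bound of Algorithm 2

Regard the two links as one player with $L^2$ arms and at most $N^2$ policies. Its reward is $y^t=(v_1^t+v_2^t)/3$, and its policy values are $U=V/3$, with maximum $U^*$.

**Algorithm 2.** Use the blocks, exploitation step and elimination rule of Algorithm 1. In epoch $k$, take $\epsilon=\epsilon_k=2^{-k}$ and $n=\lceil C_1L^2\ell^3\epsilon^{-5/2}\rceil$, where $C_1$ is a large absolute constant.

1. Explore $\Pi_k$ with the single-player weights (1). In slot $t$, draw two independent policies $\pi^+,\pi^-$ from $w_t$ and a uniform sign $\varsigma_t$, and play $\pi^{\varsigma_t}$. Let $\psi_\pi^\pm$ be the vectors (2) of the two sequences of draws.
2. Apply Lemma 4 with
$$f_m=(\varsigma_tv_m^t/3)_t,\qquad\chi_\pi=\frac{\psi_\pi^+-\psi_\pi^-}{6L},\qquad\beta=\frac\epsilon{24L},\qquad\theta=32\epsilon.$$
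3. On output (a), multiply the estimates by $6L$ and eliminate.
4. On output (b), write the $t$-th entry of $q$, clipped to $[-1,1]$, as $q_t(x^t,\pi^+,\pi^-)$. The function $q_t$ is determined by the list and $w_t$. In each remaining slot of the block, with context $x$, draw $t$ uniformly from $[n]$ and fresh $\pi^\pm$ from $w_t$. Play $\pi^\pm$ with probability $(1\pm q_t(x,\pi^+,\pi^-))/2$.

*Proof of Theorem 2.* Assume inductively that $\Pi_k$ contains the optimal policies and that $U\ge U^*-8\epsilon$ on $\Pi_k$. The events used below fail with probability $O(N^2e^{-\ell})$ per epoch, which costs $O(1)$ per block.

*Lemma 4 applies.* Let $\psi_\pi$ and $\psi'_\pi$ be the vectors (2) of the played and unplayed draws. Since $h=(\varsigma_ty^t)_t$,
$$6L\langle h,\chi_\pi\rangle=\langle y,\psi_\pi\rangle-\langle y,\psi'_\pi\rangle.$$
Apply (6) to the first term. For the second, condition on the contexts and on $y$. The unplayed draws are still independent with laws $w_t$, so Lemma 2 applies to the table that pays $y^t$ on every arm in slot $t$. With $\bar y=\frac1n\sum_ty^t$, we obtain
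$$\bigl|6L\langle h,\chi_\pi\rangle-(U(\pi)-\bar y)\bigr|\le\tfrac34\epsilon,\qquad\|\chi_\pi\|\le\tfrac{2\sqrt7}6\le1.\tag{10}$$

Let $U(w_t)$ be the mean of $U$ under $w_t$. By Azuma's inequality, $\bar y$ is within $\epsilon$ of $\frac1n\sum_tU(w_t)\in[U^*-8\epsilon,U^*]$. Thus $|\langle h,\chi_\pi\rangle|\le10\epsilon/(6L)\le\sqrt\theta$. The condition on $\ell$ holds because $\beta^{-2}\le n\le\bar T$ in any epoch that reaches signaling.

*Output (a).* By (10), the rescaled estimates are within $\epsilon$ of $U(\pi)-\bar y$. The common shift does not affect elimination, so the induction continues.

*Output (b).* First fix a list from the family. Evaluate $q_t$ at the data of slot $t$, and let $E_t$ denote expectation given the earlier slots. Put
$$g_t=E_t[q_th_t],\qquad Z_t=h_t^2-(h_t-q_t)^2=q_t(2h_t-q_t).$$
Since $|Z_t|\le3|q_t|$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
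$$E_te^{Z_t/9}\le1+\frac{2g_t-E_tq_t^2}9+\frac{E_tq_t^2}9\le e^{2g_t/9}.$$
Apply Markov's inequality and a union bound over the family. Except with probability $e^{-\ell}$, every list satisfies
$$\sum_tZ_t\le2\sum_tg_t+9(B+\ell)\le2\sum_tg_t+16\epsilon n.$$
The last step uses $B=O(L^2\ell^3\epsilon^{-3/2})$ and the choice of $C_1$.

Clipping only improves the fit, so the returned list has $\sum_tZ_t\ge32\epsilon n$. Hence $\frac1n\sum_tg_t\ge8\epsilon$. The rule in step 4 reweights the uniform sign by $1+\varsigma q_t$. Its value is therefore $\frac1n\sum_t(U(w_t)+g_t)\ge U^*$, and the rest of the block adds no regret.

*Summation.* Signaling costs $O(B)=O(\epsilon n)$. Thus an epoch costs $O(L^2\ell^3\epsilon^{-3/2})$, and also $O(\epsilon)$ times its length. As in Section V-C, $T'$ slots of a block cost $O(\epsilon'T'+L^2\ell^3\epsilon'^{-3/2})$ for any $\epsilon'>0$, plus $O(\min\{L\ell,T'\})$ for Lemma 1. Take $\epsilon'=(L^2\ell^3/T')^{2/5}$ and sum over blocks to get the first bound.

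If the optimal policy is unique, exploration ends once $8\epsilon<\Delta/3$. Summing over the $O(\ln\ln T)$ blocks gives the second bound. ∎

## VII. Lower Bound on the Regret

**Theorem 3.** Fix $J\ge1$ and $2^J\le M\le L$. There is $c>0$ such that the following holds for all large $T$. There are a context set and a policy space, each of size at most $T$, on which every decentralized algorithm has
$$R_T\ge c\,T^{(2J+1)/(3J+2)}/\ln^3T$$
for some $D$. This holds even if the players know $T$ and share unlimited randomness.

In this section, constants may depend on $J$, $M$ and $L$. The construction hides the best policy behind random perturbations, called masks, that cancel in the sum of the players' rewards.

### A. The Hard Instances

Let $b$ be the least power of 4 with $b^{3J+2}\ge T$. For $0\le j\le J+1$, put
$$\lambda=\ln^{-3}T,\qquad n_j=b^{2J+1+j},\qquad s_j=\lambda/\sqrt{n_j},\qquad K=n_J,\qquad\epsilon=s_1.$$
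Then $K\le T$ for large $T$. Also $\epsilon T=\Theta(\lambda n_0)$, which is the order claimed in the theorem.

Contexts are uniform on $[K]$. The joint action *stay* sends each player $m$ to arm $m$. The joint action *shift* sends it to arm $m+1$, cyclically in $[M]$. Every other joint action is *irregular*. Let $\Phi$ be a $K\times K$ Hadamard matrix. Policy $i\in[K]$ plays stay if $\Phi_{ix}=1$, and shift otherwise.

An instance is specified by vectors $y_1,\dots,y_M\in\mathbb R^K$ with $\sum_my_m=\epsilon\mathbf e_I$, where $\mathbf e_I$ is a standard basis vector. Put $\kappa=1/(16M)$. Player $m$ has reward
$$\tfrac12+\operatorname{clip}_{[-\kappa,\kappa]}\bigl((\Phi^\top y_m)_x+Z/\ln T\bigr)$$
on arm $m$, where $Z$ is a fresh standard Gaussian. Its reward is $1/2$ on its shift arm and $1/4$ on all other arms.

Call the instance *tame* if $\|\Phi^\top y_m\|_\infty\le\kappa/2$ for all $m$. Clipping then changes each mean by $e^{-\Omega(\ln^2T)}$. So policy $I$ chooses the better of stay and shift in every context, by a margin of at least $\epsilon/2$. An irregular action involves a collision or an arm with reward $1/4$, so it loses at least $1/4-2M\kappa=1/8$.

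We draw the vectors along a binary tree of depth $J$, whose leaves are the first $2^J$ players. The remaining players have $y_m=0$. A *level-$j$ set* contains each element of $[K]$ independently with probability $n_j/K$. A node at depth $j<J$ receives a pair $(S,y)$ and proceeds as follows.

1. It forms $S'\supseteq S$ by adding elements independently, at the rate that turns a level-$j$ set into a level-$(j+1)$ set.
2. It draws a mask $g$ that vanishes outside $S'$. The coordinates in $S'$ are independent, with density proportional to $e^{-|u|/s_{j+1}}$.
3. It passes $(S',y+g)$ to its left child and $(S',-g)$ to its right child.

Leaf $m$ uses the vector it receives as $y_m$. The root receives $(S_0\cup\{I\},\epsilon\mathbf e_I)$, where $S_0$ is a level-0 set and $I$ is independent and uniform. The masks cancel in $\sum_my_m$, as required.

Given $I$, a mask of scale $s_j$ has independent coordinates and satisfies
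$$Ee^{\pm(\Phi^\top g)_x/\lambda}\le e^{2(n_j+1)/n_j}\le e^4.$$
By Markov's inequality and a union bound, the instance is tame with probability $1-o(1)$.

### B. From Small Regret to a Short Protocol

Put $u_0=\lceil2T/K\rceil$ and $\omega=1/(\sqrt{u_0K}\ln T)$. In the associated communication problem, party $m\le2^J$ receives $y_m$ plus independent $\mathcal N(0,\omega^2)$ noise in each coordinate. The parties write bits on a common blackboard.

**Lemma 5.** Suppose that an algorithm has $R_T\le\epsilon T/1000$ on all tame instances. Then a private-coin protocol of fixed length $B=O(n_0/\ln T)$ announces $I$ with probability at least $0.9$.

*Proof.* Draw the contexts and the algorithm's shared randomness publicly. With probability $1-o(1)$, no context occurs more than $u_0$ times, and any two policies disagree in at least $0.4T$ slots.

Multiplying a party's input by $\Phi^\top$ gives independent Gaussians with means $(\Phi^\top y_m)_x$ and variance $1/(u_0\ln^2T)$. This is the law of the sample means of $u_0$ unclipped observations per context. These means are sufficient statistics, so the party can privately generate all of its rewards. Party 1 also simulates the players with $m>2^J$.

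Each player computes its future actions on the assumption that it will not collide again. It encodes each action as stay, shift, or a symbol unique to itself. The first position where the strings are not all equal is the next irregular slot, and all computed actions are correct up to and including that slot.

Binary search with public hashes finds this position using $O(\ln^2T)$ bits, with error probability at most $T^{-2}$. The parties announce their actions in that slot, determine the collisions, and repeat. They give up if there are more than $\epsilon T$ irregular slots.

By Markov's inequality, on a tame instance there are more than $\epsilon T$ irregular slots with probability at most $0.008$. There are more than $T/10$ wrong choices between stay and shift with probability at most $0.02$. If neither happens, policy $I$ agrees best with player 1's actions, and party 1 announces it.

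The length is $O(\epsilon T\ln^2T)=O(n_0/\ln T)$. Finally, fix the public coins by averaging. ∎

### C. Sensitivity of the Transcript

Fix a protocol with transcripts in $\{0,1\}^B$. A deterministic behavior of a group of parties prescribes a bit at every prefix where one of them speaks. Identify it with the indicator function of the transcripts consistent with it. A *strategy* of the group is a mixture of such functions.

The product of strategies of disjoint groups is a strategy of their union. A strategy of all parties is a distribution on transcripts. Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. Part (i) below comes from the cut-and-paste method of [16].

**Lemma 6.** (i) If $a,a'$ are strategies of a group and $c,c'$ are strategies of its complement, then
$$H^2(ac,ac')\le2H^2(ac,a'c'),\tag{11}$$
$$H(a'c,a'c')\le2H(a'c,ac)+H(ac,ac').\tag{12}$$

(ii) Let a transcript with law $P$ be a randomized function of independent variables with laws $\nu_i\ge p\nu_i'$, where each $\nu_i'$ is a probability law. Let $P^{(i)}$ be its law when $\nu_i$ alone is replaced by $\nu'_i$. Then $\sum_iH^2(P,P^{(i)})\le B/p$.

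*Proof.* Inequality (11) follows from $H^2(P,P')=2-2\sum\sqrt{PP'}$ and $\sqrt{aa'}\le(a+a')/2$. The same formula gives $H(ac,a'c')=H(a'c,ac')$, and two triangle inequalities then give (12).

For (ii), draw the $i$-th variable from a mixture that uses $\nu_i'$ when an independent Bernoulli$(p)$ selector equals 1. The selectors are independent, so their mutual informations with the transcript sum to at most $B$. The $i$-th of these is at least $p\,\mathrm{KL}(P^{(i)}\|P)\ge pH^2(P,P^{(i)})$. ∎

For a node $v$ that receives $(S,y)$, let $c_v(S,y)$ be the strategy of the parties below it, averaged over all randomness in its subtree.

**Lemma 7.** There are constants $D_j$ with the following property. Let $v$ have depth $j$, and let $S$ be a level-$j$ set. Let $y\in\mathbb R^K$ and a strategy $a$ of the other parties have any joint law with $S$. Then, for $t=\pm s_{j+1}$,
$$E\sum_{i\in S}H^2\bigl(a\,c_v(S,y),\ a\,c_v(S,y+t\mathbf e_i)\bigr)\le D_jB.$$

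*Proof.* We use downward induction on $j$.

*Leaves.* Condition on $(y,a)$. We have $|t|/\omega\le\sqrt3/\ln^2T$. So $\mathcal N(y_i+t,\omega^2)$ has density at most $e$ times that of $\mathcal N(y_i,\omega^2)$, except on a set to which it gives mass at most $1/K$. Conditioning on the complement of this set changes it by at most $2/K$ in $H^2$. Lemma 6(ii) with $p=1/(2e)$ and the triangle inequality give $D_J=4e+4$.

*Internal nodes.* Let the node draw $(S',g)$. Write $c_0(g)$ for the left child's strategy on $(S',y+g)$, and $c_1(g)$ for the right child's strategy on $(S',-g)$.

For $i\in S'$ and $|w|\le s_{j+1}$, shifting $g_i$ by $w$ changes its density by a factor of at most $e$. Thus, conditionally on $(S,y,a,S')$,
$$EF(g+w\mathbf e_i)\le e\,EF(g)\qquad\text{for all }F\ge0.\tag{13}$$
Define
$$\delta_i=H^2\bigl(a\,c_0(g)c_1(g),\ a\,c_0(g)c_1(g-t\mathbf e_i)\bigr).$$

*Step 1: the sum over $S'$.* Move the arguments of $c_0$ and $c_1$ alternately from $g$ to $g-t\mathbf e_i$, in steps of size $s_{j+2}=|t|/\sqrt b$. This takes $2\sqrt b$ moves, and each move has an endpoint at which the two arguments agree.

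For each $i$, use (13) to translate that endpoint to $g$. Then apply the induction hypothesis to the moving child, absorbing its sibling into $a$. This bounds the expected sum over $i\in S'$ of the squared distances of one move by $eD_{j+1}B$. The triangle inequality, Cauchy–Schwarz and (11) give
$$E\sum_{i\in S'}\delta_i\le2(2\sqrt b)^2eD_{j+1}B=8ebD_{j+1}B.\tag{14}$$

*Step 2: the sum over $S$.* Condition on $(S',g)$. Then $S$ contains each element of $S'$ independently with probability $1/b$, while $c=c_1(g)$ and $c'_i=c_1(g-t\mathbf e_i)$ are fixed. Let $\alpha$ be the conditional mean of $a\,c_0(g)$, and let $\alpha_i$ be its conditional mean given also $i\in S$. Lemma 6(ii), applied to the membership indicators, gives
$$\sum_{i\in S'}H^2(\alpha_ic,\alpha c)\le bB.$$

The expression $H^2(\alpha c,\alpha c')=\sum\alpha(\sqrt c-\sqrt{c'})^2$ is linear in $\alpha$. Hence, by (12),
$$E\Bigl[\sum_{i\in S}\delta_i\,\Big|\,S',g\Bigr]=\frac1b\sum_{i\in S'}H^2(\alpha_ic,\alpha_ic_i')\le8B+\frac2b\,E\Bigl[\sum_{i\in S'}\delta_i\,\Big|\,S',g\Bigr].$$
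The factor $1/b$ cancels the factor $b$ in (14), so
$$E\sum_{i\in S}\delta_i\le(8+16eD_{j+1})B.\tag{15}$$

*Step 3: moving the shift into the mask.* Condition on $(S,y,a)$. Averaging over $(S',g)$, define
$$P=E[a\,c_0(g)c_1(g)],\qquad P_i=E[a\,c_0(g+t\mathbf e_i)c_1(g)],\qquad P_i'=E[a\,c_0(g+t\mathbf e_i)c_1(g+t\mathbf e_i)].$$
The lemma concerns $H^2(P,P_i)$.

Lemma 6(ii), applied to $(g_i)_{i\in S}$ with $p=1/e$, gives $\sum_{i\in S}H^2(P,P'_i)\le eB$. Joint convexity of $H^2$ and (13) give $H^2(P'_i,P_i)\le e\,E[\delta_i\mid S,y,a]$. By (15) and the triangle inequality, we may take $D_j=2e+2e(8+16eD_{j+1})$. ∎

### D. Proof of Theorem 3

Suppose that the hypothesis of Lemma 5 holds, and let $\hat I$ be the announced index. Let $P_S$ and $P_{S,i}$ be the transcript laws when the root receives $(S,0)$ and $(S,\epsilon\mathbf e_i)$, respectively. Then
$$P_{S,i}(\hat I=i)\le2P_S(\hat I=i)+2H^2(P_S,P_{S,i}).$$
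Apply Lemma 7 at the root, with $a\equiv1$, $y=0$ and $t=s_1=\epsilon$. This gives
$$\Pr(\hat I=I)=\frac1{n_0}E\sum_{i\in S_0}P_{S_0,i}(\hat I=i)\le\frac{2+2D_0B}{n_0}=O(1/\ln T).$$
For large $T$, this contradicts Lemma 5. Hence some tame instance has $R_T>\epsilon T/1000$. ∎

## VIII. Conclusion

Decentralized links can learn the best of finitely many allocation policies with logarithmic regret, however many contexts there are. In the worst case, they cannot match a central allocator, even with perfect collision sensing.

For fixed $M$ and $L$ and policy spaces of size polynomial in $T$, the minimax exponent is $3/5$ when $M=2$. In general it lies between $(2J+1)/(3J+2)$ and $2/3$, where $J=\lfloor\log_2M\rfloor$. Closing this interval for each fixed $M\ge3$ is left open here, as is attaining these rates with light computation.
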